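# Risk-seeking variational inference as Hellinger estimation: the exact constant and the exact rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic-risk variational inference (Ent-VI) interpolates between tempered Bayesian inference ($\gamma\to0$) and predictive Bayes ($\gamma=1$). It has been described as approaching the model closest to the truth in the Hellinger distance. However, its existing guarantee measures misspecification by the Kullback–Leibler divergence, which an arbitrarily small contamination can make infinite. In this paper, we determine how close the unrestricted Ent-VI posterior comes to the Hellinger-closest model, and how much data it needs. First, we prove an oracle inequality in the squared Hellinger distance with leading constant $1+1/\min(\gamma,1-\gamma)$. This constant is exact for every $\gamma\in(0,1)$ and equals 3 at $\gamma=1/2$. Next, we show that at any fixed temperature the worst-case estimation error over $M$ hypotheses has order $M^\gamma/N$, in place of the usual $\ln M/N$. Finally, we extend the inequality to infinite models and compute the exact error exponent for a $d$-dimensional Gaussian mean, where consistency begins at $N=e^{(\gamma/2+o(1))d}$.

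## 1 INTRODUCTION

Under misspecification, a Bayesian posterior typically concentrates on the model closest to the data distribution in the Kullback–Leibler (KL) divergence. This target is fragile. A model that explains almost all of the data is rejected if it gives negligible likelihood to the rest.

Predictive Bayes (PB) averages the likelihood over the posterior before taking the logarithm (Masegosa, 2020; Morningstar et al., 2020). Futami et al. (2022) embedded PB in a family of risk-seeking objectives, Ent-VI, with a risk parameter $\gamma$. They studied the posterior average of the squared Hellinger distance to the truth, and summarized their result as convergence to the Hellinger-closest model.

Their bound, however, has the KL approximation error on its right-hand side. Two questions are therefore open: i) Is the Ent-VI posterior comparable to the Hellinger-closest model, and with what factor? ii) If so, what does this robustness cost in sample size?

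In this paper, we answer both questions for the exact minimizer of the Ent-VI objective. First, we show that the factor is

$$C_\gamma:=1+\frac1{\min(\gamma,1-\gamma)}.$$

It diverges at both ends of the family and has its unique minimum, 3, at $\gamma=1/2$.

Next, we show that the cost is polynomial in the size of the model. For $M$ hypotheses and temperature $\alpha$, the worst-case error in the well-specified case has order $\min\{1,(M^\gamma+\alpha^{-1}\ln M)/N\}$. Both effects have one cause: Ent-VI can devote a small part of its posterior to a single observation. This absorbs outliers, and it also memorizes ordinary data.

Finally, we give a bound for infinite models in terms of the probability that an observation can be memorized. It yields the rate $\ln N/N$ in regular parametric models. For the Gaussian mean, it gives the exact error exponent.

## 2 RELATED WORK

The closest work is Futami et al. (2022), whose Theorem 1 adapts the analysis of tempered posteriors by Alquier and Ridgway (2020). We compare it with our results in Section 4.3. Recent theory for $\gamma=1$ mainly controls the risk of the predictive mixture (McLatchie et al., 2025; Javeed et al., 2026). We control the risk of a parameter drawn from the posterior. Mixtures of powers of likelihoods also appear as an analytical tool in Grünwald and Mehta (2020).

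Hellinger oracle inequalities are usually obtained from robust tests, as for $\rho$-estimators and $\rho$-posteriors (Baraud and Birgé, 2018, 2020). The PAC-Bayesian inequality of Khribch and Alquier (2026) is stated with leading constant 104. For testing two hypotheses, the test of Baraud (2011) achieves the factor $3+2\sqrt2$, and Modak et al. (2025) proved that no test achieves less than $2+\sqrt2$. Ent-VI reaches 3 by solving one convex problem. This is compatible with the testing bound because our loss is averaged over the posterior. On the other hand, the test-based methods have a better dependence on $M$.

Baraud and Birgé (2018) also showed that maximum likelihood over a convex set of densities is a $\rho$-estimator. That observation concerns the mixture at $\gamma=1$. We show that it does not extend to the posterior at $\gamma=1$.

Our proofs use the gradient condition for mixture likelihoods (Lindsay, 1983), truncation in the manner of Fuk and Nagaev (1971), and offset symmetrization (Liang et al., 2015). Transitions at a fixed ratio $\ln N/d$ are known for kernel density estimators (Biroli and Mézard, 2024).

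## 3 PRELIMINARIES

### 3.1 Notations and settings

The data $x_1,\dots,x_N$ are i.i.d. with an arbitrary density $\nu$. The model is a jointly measurable family of densities $\{p_\theta:\theta\in\Theta\}$ with prior $\pi$. We assume that $\sup_\theta p_\theta(x)<\infty$ and $\mathbb E_\pi p_\theta(x)>0$ for each $x$, and that the suprema over $\theta$ below are measurable. We write

$$\mathrm{Hel}^2(p,p'):=\frac12\int(\sqrt p-\sqrt{p'})^2,\qquad h_\theta^2:=\mathrm{Hel}^2(\nu,p_\theta).$$

The symbols $P$ and $P_N$ denote averages over $\nu$ and over the sample. Unless stated otherwise, $\gamma\in(0,1)$, and $c,c_0,c_1,\dots$ are positive constants that depend only on $\gamma$. The value of $c$ may change from line to line.

### 3.2 Entropic-risk VI

For $\alpha>0$, Ent-VI minimizes

$$\mathrm{Obj}(q):=-\frac1{\gamma N}\sum_{n=1}^N\ln\mathbb E_q\,p_\theta(x_n)^\gamma+\frac{\mathrm{KL}(q|\pi)}{\alpha N}.\tag{1}$$

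We minimize over all distributions on $\Theta$ and denote the solution by $\hat q$. Its risk and the oracle benchmark are

$$\mathcal R:=\mathbb E\,\mathbb E_{\hat q}h_\theta^2,\qquad \mathcal A:=\inf_r\Big\{\mathbb E_rh_\theta^2+\frac{\mathrm{KL}(r|\pi)}{\alpha N}\Big\},$$

where the outer expectation is over the data. For a uniform prior on $M$ points, $\mathcal A\le\min_\theta h_\theta^2+\ln M/(\alpha N)$.

We use the following form of the standard optimality condition, proved in Appendix A. Put $\beta:=\alpha/\gamma$.

**Lemma 1.** *For any $\gamma>0$, the solution exists, is unique, and satisfies*

$$\hat q=\frac{e^{U}}{Z}\,\pi,\qquad U(\theta):=\beta\sum_{n=1}^N\frac{p_\theta(x_n)^\gamma}{\mathbb E_{\theta'\sim\hat q}\,p_{\theta'}(x_n)^\gamma}.$$

*Moreover, $\mathbb E_{\hat q}U=\beta N$ and $0\le\ln Z\le\beta N$, and every distribution $r$ satisfies*

$$\mathbb E_rU\le\beta N+\mathrm{KL}(r|\pi).\tag{2}$$

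## 4 METHOD

We present the upper bound for finite models and its intuition in Sections 4.1 and 4.2, and the matching lower bounds in Section 4.3. Sections 4.4 and 4.5 treat infinite models.

### 4.1 Oracle inequality for Ent-VI

**Theorem 1.** *If $|\Theta|=M$, then for every $\nu$, $\pi$, $\alpha$ and $N$,*

$$\sqrt{\mathcal R}\le\sqrt{C_\gamma\mathcal A}+c\sqrt{\frac{M^\gamma}N}.$$

The proof is in Appendices B and C. It needs no bound on likelihood ratios, and all the divergences $\mathrm{KL}(\nu|p_\theta)$ may be infinite. For example, suppose that $\nu$ is obtained from some $p_{\theta_0}$ of positive prior mass by replacing a fraction $\varepsilon$ with an arbitrary distribution. Then $\limsup_N\mathcal R\le C_\gamma(1-\sqrt{1-\varepsilon})$.

### 4.2 Intuition of the constant and the rate

Take $\gamma=1/2$ and ignore sampling error and the prior. For a competitor $\theta_0$, put $a=\sqrt{p_{\theta_0}/\nu}$ and $t=\mathbb E_{\hat q}\sqrt{p_\theta/\nu}$. Eq. (2) becomes $P(a/t)\le1$, and $Pa^2\le1$ holds automatically. The inequality of arithmetic and geometric means (AM–GM) gives

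$$a/t+t+a^2\ge3a.$$

Integrating yields $1-Pt\le3(1-Pa)$, which is $\mathbb E_{\hat q}h_\theta^2\le3h_{\theta_0}^2$.

For the rate, suppose that each hypothesis raises the probability of its own rare symbol by a factor of order $M$, and that $m$ such symbols occur in the sample. Spreading the posterior over the corresponding $m$ hypotheses multiplies $\mathbb E_qp_\theta^\gamma$ at those observations by about $M^\gamma/m$. This pays off until $m$ reaches order $M^\gamma$. The resulting gain can offset a misfit of order $m/N$ on the remaining data.

### 4.3 Sharpness of the constant and the rate

**Theorem 2.** *Let the prior be uniform.*

*i) For every $C<C_\gamma$, there are a finite model and a density $\nu$ such that $\liminf_N\mathcal R>C\min_\theta h_\theta^2$ for every $\alpha$. For $\gamma=1$, this holds for every finite $C$.*

*ii) For all $M\ge2$, $N\ge1$ and $\alpha>0$, the supremum of $\mathcal R$ over well-specified models with $|\Theta|=M$ equals*

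$$\min\Big\{1,\frac{M^\gamma+\alpha^{-1}\ln M}{N}\Big\}$$

*up to factors that depend only on $\gamma$.*

The proof is in Appendix D. By ii), no choice of temperature removes the term $M^\gamma$. Lowering $\gamma$ below $1/2$ reduces it, but raises the constant to $1+1/\gamma$.

Part ii) also shows that Theorem 1 of Futami et al. (2022) needs an additional hypothesis. Identify our $M$ hypotheses with $M$ equal bins of $\Theta=[0,1]$, and use the uniform prior and histogram posteriors. Their two assumptions hold with $\epsilon_N=\ln M/N$, so their bound would tend to zero for $M=\lceil N^{1/\gamma}\rceil$. The risk in fact stays bounded away from zero. Their proof uses a single optimizer of the dual problem for all observations, whereas the optimizer in their Eq. (9) depends on the observation. Our example does not concern Gaussian variational families.

### 4.4 Extension to infinite models

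For an infinite model, we replace $M$ by the probability that one observation pays for a departure from the competitor. For $\zeta>0$, define

$$\Delta(\zeta):=\sup_{\theta_0}\inf\Big\{\delta\ge\zeta:\ \Pr_{x\sim p_{\theta_0}}\Big[\exists\theta:\ \zeta\Big(\frac{p_\theta(x)}{p_{\theta_0}(x)}\Big)^\gamma>\delta+\mathrm{Hel}^2(p_{\theta_0},p_\theta)\Big]\le\delta\Big\}.$$

This quantity is nondecreasing in $\zeta$ and does not involve $\nu$. Recall that the pseudo-dimension of a function class is the VC dimension of its subgraphs.

**Theorem 3.** *Suppose that $\{p_\theta\}$ has pseudo-dimension at most $V$, where $V\ge1$. For every $\varepsilon>0$ there is $K=K(\gamma,\varepsilon)$ such that, for every $\nu$, $\pi$, $\alpha$ and $N\ge2$,*

$$\mathcal R\le(C_\gamma+\varepsilon)\mathcal A+K\,\Delta\Big(\frac{KV\ln N}N\Big).$$

**Corollary 1.** *For a model with at least two distinct distributions, let*

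$$D:=\sup_{\theta_0}\int\sup_{\theta}\frac{(\sqrt{p_\theta(x)}-\sqrt{p_{\theta_0}(x)})^2}{\mathrm{Hel}^2(p_{\theta_0},p_\theta)}\,dx,$$

*with $0/0=0$. Then $\Delta(\zeta)\le4D^\gamma\zeta$. Hence the last term in Theorem 3 is at most $4K^2D^\gamma V\ln N/N$.*

Both proofs are in Appendix E. The number $D$ acts as an effective number of hypotheses, since $D\le2M$ for a finite model. It is finite whenever $\sqrt{p_\theta(x)}$ is Lipschitz in $\theta$ with a square-integrable Lipschitz constant, and the Hellinger distance dominates a multiple of the parameter distance. In such parametric models, with finite $V$ and a prior density bounded below, we obtain the rate $\ln N/N$ with the Hellinger approximation error in place of the KL one.

### 4.5 Exact error exponent for a Gaussian mean

Memorization also occurs in standard models. Let $I(y):=(y-1-\ln y)/2$ for $y\ge1$, and $I(y):=0$ for $y<1$.

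**Theorem 4.** *Let $p_\theta=\mathcal N(\theta,I_d)$ and $\nu=\pi=\mathcal N(0,I_d)$, and let $d\to\infty$.*

*i) If $\limsup\ln N/d<\gamma/2$, then $\mathcal R\to1$ for every sequence of temperatures.*

*ii) If $\alpha$ is fixed and $\ln N/d\to\rho\in(0,\infty)$, then*

$$-\frac1d\ln\mathcal R\to\min\{\rho,\ I(2\rho/\gamma)\}.$$

The proof is in Appendix F. The upper bound in ii) comes from Theorem 3, which is therefore exact at this scale.

There are two transitions. At $\gamma=1/2$, consistency begins near $N=e^{d/4}$, and the rate $N^{-1+o(1)}$ begins near $N=e^{1.34d}$. In comparison, the ordinary posterior is consistent as soon as $N/d\to\infty$.

## 5 CONCLUSION

We determined the Hellinger approximation factor of Ent-VI and its worst-case estimation rate. The most robust member of the family is $\gamma=1/2$, and the price of risk seeking is a sample size that grows as the power $\gamma$ of the number of hypotheses. Our results concern the exact objective and unrestricted posteriors. Restricted families and multi-sample approximations limit memorization, and it remains open how much robustness they retain.

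# Supplementary Material

## A PROOF OF LEMMA 1 (OPTIMALITY CONDITION)

On $(0,\infty)^N$, consider

$$F(u)=\ln\mathbb E_\pi\exp\Big(\beta\sum_nu_np_\theta(x_n)^\gamma\Big)-\beta\sum_n\ln u_n.$$

Jensen's inequality gives $F(u)\ge\beta\sum_n(u_n\mathbb E_\pi p_\theta(x_n)^\gamma-\ln u_n)$, so $F$ has a minimizer $u$. Put $U=\beta\sum_nu_np_\theta(x_n)^\gamma$ and $q=e^U\pi/Z$. Stationarity gives $u_n\mathbb E_qp_\theta(x_n)^\gamma=1$. Thus $U$ has the stated form and $\mathbb E_qU=\beta N$.

By $\ln y\le y-1$, every $r$ satisfies

$$\alpha N[\mathrm{Obj}(r)-\mathrm{Obj}(q)]\ge\beta N-\mathbb E_rU+\mathrm{KL}(r|\pi)-\mathrm{KL}(q|\pi)=\mathrm{KL}(r|q).$$

Hence $q$ is the unique solution. We have $\ln Z\ge0$ because $U\ge0$, and $\ln Z=\beta N-\mathrm{KL}(q|\pi)\le\beta N$. Finally, $\mathrm{KL}(r|q)\ge0$ gives $\mathbb E_rU\le\ln Z+\mathrm{KL}(r|\pi)$, which proves (2). ∎

## B BASIC INEQUALITIES

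Write $C=C_\gamma=1+2\kappa$, so that $\kappa=1/(2\min(\gamma,1-\gamma))\ge1$. On $\{\nu>0\}$, put $b_\theta=\sqrt{p_\theta/\nu}$. Then

$$Pb_\theta=1-h_\theta^2,\qquad Pb_\theta^2\le1,\qquad P(b_\theta-1)^2\le2h_\theta^2.\tag{3}$$

### B.1 A pointwise inequality

We construct a convex increasing function $\Phi$ and a function $G$ such that

$$\kappa a^{2\gamma}/t+\Phi(t)\ge G(a)\qquad(a\ge0,\ t>0).\tag{4}$$

We also set $f(b)=\Phi(b^{2\gamma})$ and define a slack function $\psi\ge0$.

*Case $\gamma\le1/2$.* Here $2\gamma\kappa=1$. Let $\Phi(t)=t^\kappa$ while $t^\kappa\le C^2$, and continue $\Phi$ along its tangent line afterwards. Let $G(a)=(Ca-\kappa a^2)_+$ and $\psi=0$.

AM–GM with weights $\kappa,1,\kappa$ gives $\kappa a^{2\gamma}/t+t^\kappa+\kappa a^2\ge Ca$. This proves (4) when $t^\kappa\le C^2$. Otherwise $\Phi(t)\ge C^2\ge G(a)$. Note that $f(b)\le b$, with equality for $b\le C^2$.

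*Case $\gamma>1/2$.* Here $2\gamma\kappa=2\kappa-1$ and $\kappa>1$. Let $\Phi(t)=\kappa t$ and $G(a)=(Ca-a^2)_+$. AM–GM with weights $\kappa,\kappa,1$ gives $\kappa a^{2\gamma}/t+\kappa t+a^2\ge Ca$, which proves (4).

Let $\psi(b)=b+(\kappa-1)b^2-f(b)$. AM–GM with weights $1,\kappa-1$ shows that $\psi\ge0$, with strict inequality for $b>1$. Since $\psi(b)/b^2\to\kappa-1$, we have $b^2\le c\,\psi(b)$ for $b\ge2$.

In both cases:

- $f$ is continuous and increasing, $0\le f(b)\le cb^{2\gamma}$, and $f(1)\le\kappa$;
- $|f(b)-f(1)|\le c|b-1|$ for $b\le2$;
- $G(1)=\kappa+f(1)$ and $0\le G(a)\le Ca\,\mathbf 1\{a<C\}$.

### B.2 Moment bounds

Put $Y_\theta=f(b_\theta)-f(1)$. From (3) and the definitions,

$$PG(b_\theta)\ge\kappa+f(1)-Ch_\theta^2,\qquad PY_\theta\le-h_\theta^2-P\psi(b_\theta).\tag{5}$$

We claim that for $R\ge1$,

$$\nu(Y_\theta>R)\le ch_\theta^2R^{-1/\gamma},\tag{6}$$

$$P\min(Y_\theta,R)^2\le c\min\big\{Rh_\theta^2,\ h_\theta^2+R^{2-1/\gamma}P\psi(b_\theta)\big\}.\tag{7}$$

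On $\{b_\theta\le2\}$, the variable $Y_\theta$ is bounded by a constant and has second moment at most $ch_\theta^2$. So this region satisfies both bounds.

On $\{b_\theta>2\}$, we have $0\le Y_\theta\le cb_\theta^{2\gamma}$, and (3) gives $P[b_\theta^2\mathbf 1\{b_\theta>2\}]\le8h_\theta^2$. Markov's inequality yields (6). On the same region, $\min(Y_\theta,R)^2$ is at most $cb_\theta^2$ if $\gamma\le1/2$, and at most $R^{2-1/\gamma}Y_\theta^{1/\gamma}\le cR^{2-1/\gamma}b_\theta^2$ if $\gamma>1/2$. In the latter case, $R^{2-1/\gamma}\le R$ and $b_\theta^2\le c\,\psi(b_\theta)$. This proves (7).

### B.3 Reduction to a truncated linear process

**Lemma 2.** *Fix $\theta_0$ and bounded nonrandom levels $R_\theta\ge1$. Let $\bar Y_\theta=\min(Y_\theta,R_\theta)$ and $\mathcal B=\{x:\exists\theta,\ Y_\theta(x)>R_\theta\}$. Then*

$$-\mathbb E\,\mathbb E_{\hat q}P_N\bar Y_\theta\le Ch_{\theta_0}^2+P[G(b_{\theta_0})\mathbf 1_{\mathcal B}]+\kappa\,\mathbb E\Big[\frac{U(\theta_0)}{\beta N}-1\Big].\tag{8}$$

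*The average of the last term over $\theta_0\sim r$ is at most $C\,\mathrm{KL}(r|\pi)/(\alpha N)$.*

*Proof.* Put $t=\mathbb E_{\hat q}b_\theta^{2\gamma}$. At every observation,

$$\kappa b_{\theta_0}^{2\gamma}/t\ge G(b_{\theta_0})-f(1)-\mathbb E_{\hat q}\bar Y_\theta-G(b_{\theta_0})\mathbf 1_{\mathcal B}.$$

Outside $\mathcal B$, this follows from (4) and Jensen's inequality $\Phi(t)\le\mathbb E_{\hat q}f(b_\theta)$. On $\mathcal B$, the right-hand side is nonpositive because $\bar Y_\theta\ge-f(1)$.

The sample average of the left-hand side is $\kappa U(\theta_0)/(\beta N)$. Taking expectations and using (5) gives (8). The last assertion follows from (2) and $\kappa\gamma\le C$. ∎

## C PROOF OF THEOREM 1 (FINITE MODELS)

Fix $\varepsilon\in(0,1]$. Put $s=\min(1,1/\gamma-1)$ and $k=1/(\gamma s)$. For a constant $c_1\ge1$ chosen below, define

$$\Lambda=\frac{c_1M^\gamma}\varepsilon,\qquad L_\theta=N\{\varepsilon h_\theta^2+P\psi(b_\theta)\},\qquad R_\theta=\Lambda+\frac{L_\theta}k.$$

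Thus worse hypotheses are truncated at higher levels. We have $Nh_\theta^2\le kR_\theta/\varepsilon$ and $NP\psi(b_\theta)\le kR_\theta$.

*The truncated observations.* By (6) and $R_\theta\ge M^\gamma$,

$$N\nu(\mathcal B)\le\frac c\varepsilon\sum_\theta R_\theta^{1-1/\gamma}\le\frac{cM^\gamma}\varepsilon.\tag{9}$$

*The linear process.* Put $u_\theta=\varepsilon R_\theta\ge c_1M^\gamma$. By (7),

$$\frac{NP\bar Y_\theta^2}{R_\theta^2}\le c\big(u_\theta^{-1}+R_\theta^{1-1/\gamma}\big)\le c_2u_\theta^{-s}=:\omega_\theta,$$

where $c_2$ does not depend on $c_1$. Choose $c_1$ so that $\omega_\theta\le1/e$.

Let $S_\theta=N(P_N-P)\bar Y_\theta$ and $\lambda=\ln(1/\omega_\theta)/R_\theta\ge1/R_\theta$. Since $\bar Y_\theta\le R_\theta$ and $(e^z-1-z)/z^2$ is increasing, we have Bennett's bound

$$\ln\mathbb Ee^{\lambda S_\theta}\le\frac{NP\bar Y_\theta^2}{R_\theta^2}\big(e^{\lambda R_\theta}-1-\lambda R_\theta\big)\le1.$$

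The inequality $z_+\le e^{\lambda z-1}/\lambda$ now gives

$$\mathbb E(S_\theta-kR_\theta)_+\le R_\theta\omega_\theta^k=\frac{c_2^k}\varepsilon u_\theta^{1-1/\gamma}\le\frac{cM^{\gamma-1}}\varepsilon.$$

By (5), every $\theta$ satisfies

$$NP_N\bar Y_\theta+(1-\varepsilon)Nh_\theta^2\le S_\theta-L_\theta\le k\Lambda+\sum_{\theta'}(S_{\theta'}-kR_{\theta'})_+.$$

Averaging over $\hat q$ and the data yields

$$\mathbb E\,\mathbb E_{\hat q}P_N\bar Y_\theta\le-(1-\varepsilon)\mathcal R+\frac{cM^\gamma}{\varepsilon N}.\tag{10}$$

*Conclusion.* Insert (9) and (10) into (8), using $G\le C^2$. Average over $\theta_0\sim r$ and optimize over $r$. With $\xi=cM^\gamma/N$, we obtain

$$(1-\varepsilon)\mathcal R\le C\mathcal A+\xi/\varepsilon.$$

If $\mathcal R\le\xi$, the theorem holds. Otherwise, take $\varepsilon=\sqrt{\xi/\mathcal R}$. Then $\mathcal R-2\sqrt{\xi\mathcal R}\le C\mathcal A$, which implies $\sqrt{\mathcal R}\le\sqrt{C\mathcal A}+2\sqrt\xi$. ∎

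## D PROOF OF THEOREM 2 (LOWER BOUNDS)

### D.1 The constant

We use two examples on finite sample spaces. The empirical frequencies converge, and the KL term in (1) is at most $\ln M/(\alpha N)$. Hence, almost surely, every limit point of $\hat q$ maximizes $P\ln\mathbb E_qp_\theta^\gamma$.

In both examples, the maximum of this function over $q$ with a given mass $q_0$ on $p_0$ will be, up to an additive constant,

$$(1-\varepsilon)\ln(1-\varepsilon+\varepsilon q_0)+\varepsilon\ln(1-q_0).\tag{11}$$

This is strictly concave and has derivative zero at $q_0=0$. Therefore $\hat q_0\to0$.

*First example.* On three points, let $\nu=(1-\varepsilon,\varepsilon,0)$, $p_0=(1,0,0)$ and $p_1=(u,\eta,1-u-\eta)$, where $u=(1-\varepsilon)^{1/\gamma}$ and $\eta>0$ is small. The objective is (11), so $\mathcal R\to h_1^2$. As $\eta\to0$,

$$\frac{h_1^2}{h_0^2}\to\frac{1-(1-\varepsilon)^{(1+1/\gamma)/2}}{1-(1-\varepsilon)^{1/2}}.$$

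This tends to $1+1/\gamma$ as $\varepsilon\to0$.

*Second example.* The sample space is $\{1,\dots,J\}\cup\{*\}$ with $J\ge2$. Let $p_0$ be uniform on $\{1,\dots,J\}$. For $1\le j\le J$, let $p_j$ give mass $\eta$ to $*$ and spread the rest uniformly over $\{1,\dots,J\}\setminus\{j\}$. Put

$$w=1-1/J,\qquad 1-\varepsilon=w^{1-\gamma}(1-\eta)^\gamma,\qquad \nu=(1-\varepsilon)p_0+\varepsilon\delta_*.$$

For a given $q_0$, symmetry and concavity show that equal weights on $p_1,\dots,p_J$ are optimal. On $\{1,\dots,J\}$, we have $J^{-1}\sum_{j\ge1}p_j^\gamma=(1-\varepsilon)p_0^\gamma$. This gives (11), so $\mathcal R\to h_1^2$.

As $\eta\to0$, we have $h_1^2\to1-w^{(2-\gamma)/2}$ and $h_0^2\to1-w^{(1-\gamma)/2}$. For $\gamma<1$, the ratio of these limits tends to $1+1/(1-\gamma)$ as $J\to\infty$. For $\gamma=1$, the ratio $h_1^2/h_0^2$ diverges as $\eta\to0$. This proves i).

### D.2 The rate

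The upper bound follows from Theorem 1. For the lower bound, put $J=M-1$ and $\nu=p_0$. It suffices to obtain the two terms separately.

*The term $M^\gamma/N$.* Let $m=\min\{(J/100)^\gamma,N/2\}$, and first suppose that $m\ge16$. On $\{0,\dots,J\}$, let $p_0(j)=m/(NJ)$ for $j\ge1$, with the remaining mass at 0. Put $\lambda=m/100$ and

$$p_j=(1-\lambda/N)p_0+(\lambda/N)\delta_j\qquad(1\le j\le J).\tag{12}$$

Since $J\ge1600$, the symbol $j$ alone gives

$$h_j^2\ge\frac{\lambda}{2N}\Big(1-\sqrt{100/J}\Big)^2\ge\frac\lambda{4N}.$$

Let $B_j=(p_j/p_0)^\gamma$. For $j\ge1$, we have $1-\lambda/N\le B_j\le1$ away from the symbol $j$, and $B:=B_j(j)\ge(J/100)^\gamma\ge m$.

Let $H$ be the set of nonzero symbols in the sample. We have $\mathbb E|H|\ge J(1-e^{-m/J})\ge m/2$. The occupancy indicators are negatively correlated, so $\mathrm{Var}|H|\le\mathbb E|H|$. By Chebyshev's inequality, $|H|\ge m/4$ with probability at least $1/2$.

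On this event, suppose that $\hat q_0>1/2$. Then some $j\in H$ has $\hat q_j\le2/m$. The function $t=\mathbb E_{\hat q}B_\theta$ is at least $1/2$ everywhere, and $t(j)\le1+2B/m\le3B/m$. Hence

$$\frac{U(j)-U(0)}\beta=\sum_n\frac{B_j(x_n)-1}{t(x_n)}\ge\frac{(B-1)m}{3B}-2\lambda\ge\frac m6-\frac m{50}>0.$$

Lemma 1 gives $\hat q_j>\hat q_0>1/2$, a contradiction. Thus $\hat q_0\le1/2$ on the event, and $\mathcal R\ge m/(1600N)$ for every $\alpha$.

If $m<16$, then $\min(M^\gamma,N)$ is bounded by a constant, so a lower bound of order $1/N$ suffices. Let each hypothesis put mass $1/(2N)$ on a private symbol and the rest on one common symbol. With probability at least $1/2$, only the common symbol is observed, and then $\hat q=\pi$. Hence $\mathcal R\ge1/(8N)$.

*The term $\ln M/(\alpha N)$.* Use (12) with $p_0=\delta_0$ and $\lambda=\min\{N,\ln M/(2\beta)\}$. If $\hat q_0>1/2$, then $U(0)-U(j)\le2\beta\lambda\le\ln M$, so $\hat q_j\ge\hat q_0/M$ for all $j$. In every case, therefore, $1-\hat q_0\ge1/4$. Since $h_j^2\ge\lambda/(2N)$, we get $\mathcal R\ge\lambda/(8N)$. ∎

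## E PROOFS OF THEOREM 3 AND COROLLARY 1 (INFINITE MODELS)

### E.1 A uniform deviation bound

The following is a standard offset inequality. We include its proof.

**Lemma 3.** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $V$. For $\eta\in(0,1]$ and $\xi>0$,*

$$\Pr\big[\exists u\in\mathcal F:\ (P_N-P)u>2\eta Pu^2+\xi\big]\le5(7N^2)^Ve^{-\eta N\xi/4}.$$

*Proof.* Let $x_1',\dots,x_N'$ be an independent sample. By Markov's and Jensen's inequalities, it suffices to show that

$$\mathbb E\sup_u\exp\Big(\frac\eta4\sum_n[u(x_n)-u(x_n')-2\eta u(x_n')^2]\Big)\le5(7N^2)^V.$$

Swap each pair $(x_n,x_n')$ independently with probability $1/2$, and condition on the $2N$ points. Round the values of $u$ up to multiples of $1/N$. This changes the sum by at most 6. By Sauer's lemma, applied to the $2N(2N+1)$ pairs of a point and a grid value, there are at most $(7N^2)^V$ rounded vectors.

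For a fixed rounded pair $(v,v')$, the summand is $\pm z-\eta(v^2+v'^2)$ with a uniform sign, where $z=v+\eta v^2-v'-\eta v'^2$. We have $z^2\le8(v^2+v'^2)$ and $\cosh(\eta z/4)\le e^{\eta^2z^2/32}$. So each rounded vector contributes at most 1. Finally, $e^{6/4}\le5$. ∎

### E.2 Proof of Theorem 3

Let $\eta>0$ be small, depending on $\gamma$ and $\varepsilon$. For a large constant $c_0$, put $\xi=c_0V\ln N/(\eta N)$ and $\zeta=\xi/\eta$. We may assume that $\Delta(\zeta)<1$, and we fix $\delta\in(\Delta(\zeta),1)$. For each $\theta_0$, we apply Lemma 2 with

$$R_\theta=\big\lceil c_1(\delta+h_{\theta_0}^2+h_\theta^2)/\zeta\big\rceil,$$

where $c_1\ge1$ is chosen below. For small $\eta$, we have $R_\theta\le N$ and $2/N\le\delta$.

*The truncated observations.* Let $\mathcal B'=\mathcal B\cap\{G(b_{\theta_0})>0\}$. On this set, $0<b_{\theta_0}<C$, and some $\theta$ satisfies

$$R_\theta<Y_\theta\le cb_\theta^{2\gamma}\le c_2(p_\theta/p_{\theta_0})^\gamma.$$

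Take $c_1\ge2c_2$. By the triangle inequality,

$$\zeta(p_\theta/p_{\theta_0})^\gamma>2(\delta+h_{\theta_0}^2+h_\theta^2)\ge\delta+\mathrm{Hel}^2(p_{\theta_0},p_\theta).$$

The definition of $\Delta$ gives $\int_{\mathcal B'}p_{\theta_0}\le\delta$. Write $\sqrt\nu=\sqrt{p_{\theta_0}}+(\sqrt\nu-\sqrt{p_{\theta_0}})$ and apply the Cauchy–Schwarz inequality to get

$$P[G(b_{\theta_0})\mathbf 1_{\mathcal B}]\le C\int_{\mathcal B'}\sqrt{\nu p_{\theta_0}}\le C(\delta+\sqrt{2\delta}\,h_{\theta_0})\le c\eta h_{\theta_0}^2+c\delta/\eta.\tag{13}$$

*The linear process.* For each integer $1\le R\le N$, consider the class $\{\min(Y_\theta,R)/(\kappa R):\theta\in\Theta\}$. It takes values in $[-1,1]$. At each $x$, it is a fixed nondecreasing function of $p_\theta(x)$, so its pseudo-dimension is at most $V$.

For large $c_0$, Lemma 3 and a union bound over $R$ show that, with probability at least $1-N^{-2}$, all $\theta$ satisfy

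$$P_N\bar Y_\theta\le P\bar Y_\theta+\frac{2\eta P\bar Y_\theta^2}{R_\theta}+\kappa R_\theta\xi\le-h_\theta^2+c\eta(\delta+h_{\theta_0}^2+h_\theta^2).$$

The last step uses (5), (7) and $\xi=\eta\zeta\le\eta\delta$. On the complementary event, $P_N\bar Y_\theta+h_\theta^2\le N+1$. Therefore

$$\mathbb E\,\mathbb E_{\hat q}P_N\bar Y_\theta\le-(1-c\eta)\mathcal R+c\eta(\delta+h_{\theta_0}^2)+2/N.\tag{14}$$

*Conclusion.* Insert (13) and (14) into (8), average over $\theta_0\sim r$, and optimize over $r$. We obtain

$$(1-c\eta)\mathcal R\le(C+c\eta)\mathcal A+c\delta/\eta.$$

For $\eta$ small enough, letting $\delta\downarrow\Delta(\zeta)$ gives the theorem. ∎

### E.3 Proof of Corollary 1

Fix $\theta_0$, and let $\ell(x)^2$ be the integrand in the definition of $D$ divided by $p_{\theta_0}(x)$. Then $\mathbb E_{p_{\theta_0}}\ell^2\le D$. With $h=\mathrm{Hel}(p_{\theta_0},p_\theta)$,

$$(p_\theta/p_{\theta_0})^\gamma\le(1+\ell h)^{2\gamma}\le2+2(\ell h)^{2\gamma}.$$

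Take $\delta=4D^\gamma\zeta$, which is at least $4\zeta$ because $D\ge2$. On the event in the definition of $\Delta$, some $\theta$ satisfies

$$2\zeta(\ell h)^{2\gamma}>\delta/2+h^2\ge(\delta/2)^{1-\gamma}h^{2\gamma}.$$

Hence $\ell^2>(2/\delta)(\delta/(4\zeta))^{1/\gamma}=2D/\delta$. By Markov's inequality, this has probability at most $\delta/2$. ∎

## F PROOF OF THEOREM 4 (GAUSSIAN MEAN)

Here $h_\theta^2=1-e^{-\|\theta\|^2/8}\ge\min(\|\theta\|^2,1)/10$. The log-densities lie in a linear space of dimension $d+2$, so we can take $V=d+2$. By Cramér's theorem, $\Pr(\chi_d^2>y_dd)=e^{-d(I(y)+o(1))}$ whenever $y_d\to y>0$, and $\Pr(\chi_d^2<yd)$ is exponentially small for $y<1$.

### F.1 Upper bound in ii)

We claim that, for all $\zeta$ below an absolute constant,

$$\Delta(\zeta)\le\max\Big\{3\zeta,\ \Pr\Big(\chi_d^2>\frac2\gamma\ln\frac1{10\zeta}\Big)\Big\}.\tag{15}$$

By translation, take $\theta_0=0$. Suppose that $\gamma\|x\|^2/2\le\ln(1/(10\zeta))$, and put $\ell=\sqrt{2\ln(1/\zeta)}$. Then

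$$\zeta(p_\theta(x)/p_0(x))^\gamma\le\min\{1/10,\ \zeta e^{\ell\|\theta\|}\}.$$

There are three cases.

- If $\|\theta\|\le1/\ell$, this is at most $3\zeta$.
- If $1/\ell<\|\theta\|<1$, it is at most $e^{\ell-\ell^2/2}\le1/(10\ell^2)\le h_\theta^2$ for large $\ell$.
- If $\|\theta\|\ge1$, it is at most $1/10\le h_\theta^2$.

This proves (15).

The choice $r=\mathcal N(0,I_d/N)$ gives $\mathcal A=O(d\ln N/N)$. Also, $KV\ln N/N=N^{-1+o(1)}$. Theorem 3 and (15) now yield $\mathcal R\le\exp(-d\min\{\rho,I(2\rho/\gamma)\}+o(d))$.

### F.2 A bound on the potential

Put $k_\theta(x)=e^{-\gamma\|x-\theta\|^2/2}$ and $g_n=\mathbb E_{\hat q}k_\theta(x_n)$, so that $U(\theta)=\beta\sum_nk_\theta(x_n)/g_n$. Let $U^*=U(\theta^*)$ be the maximum of $U$. Then

$$U^*\ge\mathbb E_{\hat q}U=\beta N,\qquad U^*\ge U(x_n)\ge\beta/g_n.\tag{16}$$

The equation $\nabla U(\theta^*)=0$ says that $\theta^*=\sum_nw_nx_n$, with probability weights $w_n\propto k_{\theta^*}(x_n)/g_n$. By Jensen's inequality, for $\|v\|\le1$,

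$$U(\theta^*+v)=U^*e^{-\gamma\|v\|^2/2}\sum_nw_ne^{\gamma v^\top(x_n-\theta^*)}\ge U^*/2.$$

Since $\ln N=O(d)$, we have $\max_n\|x_n\|\le d$ with probability tending to one. We work on this event. For large $d$, the unit ball around $\theta^*$ then has prior mass at least $e^{-d^2}$. Hence

$$\ln Z\ge U^*/2-d^2.\tag{17}$$

### F.3 Proof of i)

Choose $y<1$ with $\limsup\ln N/d<\gamma y/2$. Let $B$ be the ball of a fixed radius $L$ around 0. We split $U$ according to whether $\|x_n\|^2<yd$.

With probability tending to one, at most $Nd^{-4}$ observations satisfy $\|x_n\|^2<yd$. Each corresponding term of $U$ has $\hat q$-mean $\beta$. By (16), the other terms sum on $B$ to at most

$$U^*Ne^{-\gamma(\sqrt{yd}-L)^2/2}\le U^*d^{-4}$$

for large $d$. Thus $\mathbb E_{\hat q}[U\mathbf 1_B]\le2U^*d^{-4}$, and

$$\hat q\big(B\cap\{U>U^*/d^2\}\big)\le2/d^2.$$

Since $\ln Z\ge0$, Eq. (17) gives $\ln Z\ge2d^{-2}\ln Z\ge U^*/d^2-2$. The rest of $B$ therefore has $\hat q$-mass at most $e^2\pi(B)$, which tends to zero.

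So $\hat q(B)\to0$ in probability, whatever the temperatures are. Since $L$ is arbitrary, $\mathcal R\to1$.

### F.4 Lower bound in ii)

Now $\beta$ is fixed. From (17) and $\ln Z\le\beta N$, we get $U^*\le3\beta N$ for large $d$. By (16), $g_n\ge1/(3N)$ for every $n$.

*The exponent $\rho$.* We have $\nabla^2U\succeq-\gamma U^*I_d$. So the Hessian of the log-density of $\hat q$ is at least $-LI_d$, with $L=3\alpha N+1$. Integrating the resulting Gaussian lower bound on the density shows that the density is at most $(L/2\pi)^{d/2}$ everywhere.

The ball of radius $1/(2\sqrt L)$ around 0 has volume at most $L^{-d/2}$, and hence has posterior mass at most $1/2$. Therefore $\mathcal R\ge N^{-1-o(1)}$. This completes the proof when $I(2\rho/\gamma)\ge\rho$.

*The exponent $I(2\rho/\gamma)$.* Suppose that $I(2\rho/\gamma)<\rho$. Let

$$O=\big\{x:\|x\|>1+\sqrt{2\ln(6N)/\gamma}\big\},\qquad\tau=\nu(O)=e^{-d(I(2\rho/\gamma)+o(1))}.$$

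Since $N\tau\to\infty$, the number $N_O$ of observations in $O$ is at least $N\tau/2$ with probability tending to one.

Put $u_\theta=k_\theta\mathbf 1_O$. If $\|\theta\|\le1$, then $u_\theta\le1/(6N)$. For every $\theta$, we have $u_\theta\le(p_\theta/p_0)^\gamma/N$, so $Pu_\theta^2\le Pu_\theta\le1/N$.

The class $\{u_\theta\}$ has pseudo-dimension at most $V$, and $V\ln N=O(d^2)$. By Lemma 3 with $\eta=1$, we have $\sup_\theta\sum_nu_\theta(x_n)\le d^3$ with probability tending to one. On these events,

$$\frac{N_O}{3N}\le\sum_{n:\,x_n\in O}g_n=\mathbb E_{\hat q}\sum_nu_\theta(x_n)\le\frac{N_O}{6N}+d^3\,\hat q(\|\theta\|>1).$$

Hence $\hat q(\|\theta\|>1)\ge\tau/(12d^3)$, which gives $\mathcal R\ge e^{-d(I(2\rho/\gamma)+o(1))}$. ∎
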